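# Parzen–Rosenblatt estimation at the i.i.d. speed for rapidly mixing interval maps with critical points

Claude

*Autonomous unpublished manuscript*

**Résumé**

On étudie l'estimateur de Parzen–Rosenblatt le long d'une orbite stationnaire d'une application de l'intervalle, régulière par morceaux. On suppose des points critiques non plats, une borne de distorsion de Koebe, une propriété de recouvrement, une densité invariante dans $L^p$, $p>1$, et une décroissance super-polynomiale des corrélations. Hors d'un ensemble de dimension de Hausdorff nulle, le biais, la variance et la loi limite ont la même forme que pour un échantillon i.i.d. de densité régulière, à un facteur explicite près aux points périodiques. Le résultat s'applique à presque toute application logistique possédant une densité invariante.

**Abstract**

The Parzen–Rosenblatt estimator is studied along a stationary orbit of a piecewise smooth interval map. The assumptions are non-flat critical points, a Koebe distortion bound, a covering property, an invariant density in $L^p$ for some $p>1$, and superpolynomial decay of correlations. No smoothness of the density is assumed. Outside a set of Hausdorff dimension zero, the bias, the variance and the Gaussian limit have the same form as for an i.i.d. sample from a smooth density, up to an explicit variance factor at periodic points. For maps of class $C^4$ this gives the mean quadratic rate $n^{-4/5}$ with its exact constant. The result applies to almost every logistic map having an invariant density, although that density is unbounded on every subinterval of its support. For these maps, kernels of growing order reach the rate $(\log n)^{2+\varepsilon}/n$ at almost every point.

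MOTS-CLÉS : Estimation à noyau, Densité invariante, Points critiques, Famille logistique.

KEYWORDS : Kernel estimation, Invariant density, Critical points, Logistic family.

## 1 Introduction

A one-dimensional dynamical system is given by an interval $I$, a map $T:I\to I$ and a $T$-invariant probability measure $\mu$. If $X_0$ has law $\mu$, the states $X_t=T^tX_0$ form a stationary process whose only randomness lies in its first term. When $\mu$ is ergodic with density $f$, typical orbits are distributed according to $f$. It is then natural to estimate $f(x)$ by the Parzen–Rosenblatt estimator [16, 20]

$$f_n(x)=\frac1{nh_n}\sum_{t=0}^{n-1}K\Big(\frac{x-X_t}{h_n}\Big).$$

Bosq [4] gave conditions under which its mean quadratic error is $O((\log n/n)^{4/5})$. Lardjane [13, Theorem 4.1] obtained the i.i.d. rate $n^{-4/5}$ for maps differentiably conjugate to $y\mapsto ry \bmod 1$, assuming that $f$ and $f''$ are bounded. Prieur [17] studied the variance and proved a central limit theorem for maps of Lasota–Yorke type. Dedecker and Prieur [9] and Dedecker and Merlevède [8] bounded integrated risks under weak dependence. Hang, Steinwart, Feng and Suykens [10] obtained $L^1$ and $L^\infty$ rates for Hölder densities. For non-uniformly expanding maps, Chazottes, Collet and Schmitt [5] and Chazottes and Gouëzel [6] bounded the $L^1$ error under an integrated Hölder condition on $f$.

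These results give no pointwise rate for a typical chaotic logistic map $y\mapsto ay(1-y)$. Its density has a singularity at every point of the critical orbit, and this orbit is dense in the support. The density therefore has no continuity point in its support. It is not even square integrable on any subinterval of the support (Proposition 4.1).

In this paper we show that the i.i.d. theory nevertheless holds for such maps, at all points outside a set of Hausdorff dimension zero. We work in a class of covering, superpolynomially mixing maps with controlled distortion, defined in Section 2. It contains the $r$-adic maps. It also contains every topologically exact $C^\infty$ multimodal map with non-flat critical points and only repelling periodic points whose derivatives tend to infinity along the orbits of the critical values.

Theorem 4.1 gives, in this class, the exact bias, the exact variance and the limit law of $f_n(x)$. The only bandwidth conditions are $h_n\to0$ and $nh_n\to\infty$, and the smoothness of $f$ at $x$ is proved instead of assumed. For Collet–Eckmann logistic maps, Theorem 4.2 lowers the error to $O((\log n)^{2+\varepsilon}/n)$ at almost every point, with kernels and bandwidths that do not depend on the map. Proposition 4.1 shows that an exceptional set is unavoidable. All these statements are pointwise in $x$. Independent sampling serves as the benchmark, and we make no minimax claim for deterministic data.

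The closest precedent for our regularity result is the work of Contreras and Dolgopyat [7]. They proved differentiability of the density outside a set of dimension zero for piecewise expanding unimodal maps. Ruelle [21] and Baladi and Smania [3] described the singularities of the density for Misiurewicz and Benedicks–Carleson maps. Representing an invariant density through inverse branches goes back to Ledrappier [14], and higher-order Koebe estimates appear in [22]. The link between mixing and shrinking of preimages is treated in [18]. The variance factor at periodic points reflects the clustering of returns known from [11]. As in [17], the central limit theorem is proved by a Lindeberg–Rio type argument.

## 2 Preliminary results

Let $I$ be a compact interval. We write $|E|$ for Lebesgue measure and $B(x,r)=(x-r,x+r)$. The norms $\|\cdot\|_{BV}$ and $\|\cdot\|_{Lip}$ are the supremum norm plus the total variation, respectively plus the Lipschitz constant. A positive sequence is *rapid* if it is $O(k^{-\gamma})$ for every $\gamma$. Taking positive powers, multiplying by polynomials and forming tail sums all preserve rapid sequences. They also preserve exponentially decreasing sequences.

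Fix an integer $s\ge3$, a map $T:I\to I$ and a finite set $Z$ with $\partial I\subset Z\subset I$. The components of $I\setminus Z$ are the *laps*. We assume that $T$ is $C^s$ on each lap, with a bounded derivative that does not vanish. Let $V$ consist of the endpoints of $I$ and of the images of the laps. We assume $T(Z)\subset V$, which is automatic for continuous maps, and we put

$$P_k=V\cup T(V)\cup\dots\cup T^{k-1}(V).$$

A *branch of order $k$* on an open interval $J\subset I$ is a continuous map $g:J\to I$ such that $T^k\circ g=\mathrm{id}$ and each $T^jg(J)$, $0\le j<k$, lies in a lap. The branches of a given order on $J$ are finite in number and have disjoint images.

If an open interval $W\subset I$ misses $V$, then $T^{-1}W$ is the union of the images of the branches of order one on $W$. By induction, if $J\cap P_k=\emptyset$, then $T^{-k}J$ is the union of the images of the branches of order $k$ on $J$.

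We denote by $\mathcal D_s$ the class of maps as above which satisfy the following four conditions.

**(H1)** Non-flatness. For $1\le j\le s-1$, $\ |(\log|T'|)^{(j)}(y)|\le C\operatorname{dist}(y,Z)^{-j}$.

**(H2)** Distortion. There are $\delta_0,D>0$ and $\omega\in(0,1/2)$ such that every branch $g$ on $B(x,\delta)\subset I$, $\delta\le\delta_0$, satisfies $|g'(y)|\le D|g'(z)|$ for $y,z\in B(x,2\omega\delta)$.

**(H3)** Covering. For every nonempty open interval $W\subset I$, the set $I\setminus T^mW$ is finite for some $m\ge1$.

**(H4)** Mixing. $T$ preserves a probability measure $\mu$ with density $f\in L^p$, $p>1$, and for a rapid sequence $(\beta_k)$,

$$|\mathrm{Cov}_\mu(\psi,\varphi\circ T^k)|\le\beta_k\|\psi\|_{Lip}\|\varphi\|_\infty .$$

Put $\kappa=1-1/p$. Hölder's inequality gives $\mu(E)\le C|E|^\kappa$. Now let $\psi$ have bounded variation, and average it over windows of length $t$. The resulting function $\psi_t$ satisfies

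$$\|\psi_t\|_{Lip}\le(1+1/t)\|\psi\|_{BV},\qquad \|\psi-\psi_t\|_{L^1(\mu)}\le Ct^\kappa\|\psi\|_{BV}.$$

Take $t=\beta_k^{1/2}$ and rename the sequence. We obtain

$$|\mathrm{Cov}_\mu(\psi,\varphi\circ T^k)|\le\beta_k\|\psi\|_{BV}\|\varphi\|_\infty. \tag{1}$$

The new sequence is rapid and can be taken nonincreasing. It decreases exponentially if the original one does.

A point $x\in I$ is *regular with exponent* $\tau>1$ if

$$\inf_{k\ge1}k^\tau\operatorname{dist}(x,P_k)>0 .$$

It is *regular* if this holds for some $\tau$. Regular points are interior to $I$.

**Lemma 2.1** *For each $\tau>1$, almost every point is regular with exponent $\tau$. The points which are not regular form a set of Hausdorff dimension zero.*

**Proof.** Let $x$ lie outside the countable set $\bigcup_kP_k$ and not be regular with exponent $\tau$. Then $x\in B(T^jv,(j+1)^{-\tau})$ for infinitely many pairs $(j,v)$ with $v\in V$. These intervals show that the set of such $x$ has dimension at most $1/\tau$. ■

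The $r$-adic maps belong to every $\mathcal D_s$. Conditions (H1)–(H3) are immediate, $f=1$, and the transfer operator divides Lipschitz constants by $r$. Since $P_k=\{0,1\}$, all interior points are regular. Our main examples are the following.

**Proposition 2.1** *Let $T:I\to I$ be $C^\infty$ and topologically exact, meaning that every nonempty open set is mapped onto $I$ by some iterate. Assume that its critical points are finite in number and not flat, that all its periodic points are hyperbolic repelling, and that $|(T^k)'(v)|\to\infty$ for every critical value $v$. Then $T\in\mathcal D_s$ for every $s$. If these derivatives grow exponentially (the Collet–Eckmann condition), $(\beta_k)$ can be taken exponentially decreasing.*

**Proof.** Let $Z$ consist of $\partial I$ and the critical points. Near a critical point $c$, Taylor's formula gives $|T^{(i+1)}(y)/T'(y)|\le C|y-c|^{-i}$, and (H1) follows. Condition (H2) is the Koebe principle of van Strien and Vargas [23], in the form stated in [18, Lemma 2.1]. Condition (H3) follows from exactness.

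By Rivera-Letelier and Shen [19, Theorem I and Main Theorem], $T$ has a unique absolutely continuous invariant probability, and its density lies in $L^p$ for some $p>1$. They also prove that the covariance in (H4) is $O(k^{-\gamma})$ for every $\gamma$, every Lipschitz $\psi$ and every bounded $\varphi$. The uniform boundedness principle then gives (H4).

In the Collet–Eckmann case, [18, Corollary A] gives (H4) with exponentially decreasing $\beta_k$ for continuous $\varphi$, and hence for bounded $\varphi$. ■

Finally, consider the logistic maps $T_a(y)=ay(1-y)$ on $[0,1]$, $0<a\le4$, and put $c_k=T_a^k(1/2)$. The parameters for which $T_a$ has an invariant density form a set of positive measure [12]. For almost all of them, $T_a$ is Collet–Eckmann [1] and $(c_k)$ is equidistributed with respect to the invariant density [2].

The structure of a Collet–Eckmann logistic map is classical [15, Chapters II, III and V]. Its periodic points are hyperbolic repelling, and it has a unique invariant density $f$. The support $\Omega$ of $f$ is a cycle of $d\ge1$ intervals $I_0\ni1/2,\ I_1,\dots,I_{d-1}$, with disjoint interiors and with endpoints among the $c_k$. Each restriction $T_a^d|_{I_j}$ is topologically exact and has a single critical point, which is quadratic. By the chain rule this restriction is Collet–Eckmann, so Proposition 2.1 applies to it.

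## 3 Some inequalities

Fix $T\in\mathcal D_s$. Reduce $\delta_0$ so that intervals of length $2\delta_0$ have $\mu$-measure at most $1/2$. An interval $J=B(x,\delta)\subset I$ with $\delta\le\delta_0$ is called *small*, and we then write $J'=B(x,\omega\delta)$. To a family $\mathcal G$ of branches of order $k$ on $J$ we associate two functions on $J'$:

$$F_{\mathcal G}=\sum_{g\in\mathcal G}(f\circ g)\,|g'|,\qquad \rho_{\mathcal G}=\sum_{g\in\mathcal G}\frac{\mu(gJ')}{|gJ'|}\,|g'| .$$

Both have integral $\sum_g\mu(gJ')\le1$. Invariance of $\mu$ gives $F_{\mathcal G}\le f$ almost everywhere, and (H2) gives $\sup\rho_{\mathcal G}\le D\inf\rho_{\mathcal G}$.

**Lemma 3.1** *Let $J$ be small. Every branch $g$ of order $k$ on $J$ satisfies $\mu(gJ)\le6\beta_k$. Moreover, there is a sequence $\eta_k\to0$, depending on $J$, such that $\int_{J'}|F_{\mathcal G}-\rho_{\mathcal G}|\le\eta_k$ for every family $\mathcal G$ of order $k$.*

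**Proof.** Since $gJ\subset T^{-k}J$, inequality (1) gives $\mu(gJ)(1-\mu(J))\le3\beta_k$. This proves the first claim.

The largest length of the image of a branch of order $k$ on $J$ tends to zero. Otherwise some open interval $W$ would satisfy $T^kW\subset J$ for infinitely many $k$. This is impossible, because (H3) makes $I\setminus T^kW$ finite for all large $k$.

By a change of variables, $\int_{J'}|F_{\mathcal G}-\rho_{\mathcal G}|$ is the sum, over the disjoint intervals $gJ'$, of the $L^1$ distance between $f$ and its average on $gJ'$. Approximating $f$ in $L^1$ by a continuous function gives the second claim. ■

**Lemma 3.2** *There is a constant $f_{\min}>0$ such that $f\ge f_{\min}$ almost everywhere on $I$. Consequently, every branch $g$ of order $k$ on a small interval $J$ satisfies*

$$|gJ|\le\xi_k:=6\beta_k/f_{\min}. \tag{2}$$

**Proof.** By Lemma 2.1, there is a regular point $x$ with $\lim_{r\to0}\mu(B(x,r))/r>0$. Let $\tau$ be its exponent. Choose $c>0$ so that $J=B(x,cN^{-\tau})$ is small and misses $P_N$, for every $N$. Let $\mathcal G$ consist of all branches of order $k>N$ on $J$.

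Suppose that $y\in T^{-k}J'$ lies in no $gJ'$, $g\in\mathcal G$. Let $i\le k$ be maximal such that $T^{k-i}y$ lies in the image of a branch of order $i$ on $J$. Then $N\le i<k$, and this image meets $V$. For each $i$ there are at most $\#V$ such images. By invariance and Lemma 3.1,

$$\mu(J')-\int_{J'}\rho_{\mathcal G}\le6\,\#V\sum_{i\ge N}\beta_i .$$

The right side is rapid in $N$, whereas $\mu(J')$ is of order $N^{-\tau}$. We can therefore fix $N$ so that $\int_{J'}\rho_{\mathcal G}\ge\mu(J')/2$ for all $k>N$. Then $\rho_{\mathcal G}\ge c':=\mu(J')/(2D|J'|)$ on $J'$, and so $\int_{J'}(c'-f)_+\le\eta_k$. Letting $k\to\infty$ gives $f\ge c'$ almost everywhere on $J'$.

Finally, choose $m$ such that $I\setminus T^mJ'$ is finite. For almost every $y\in I$,

$$f(y)=\sum_{T^mz=y}\frac{f(z)}{|(T^m)'(z)|}\ge c'\,(\sup|T'|)^{-m}. \qquad ■$$

The next lemma is the key step. Near a point that stays away from $P_N$, it approximates $f$ by a smooth function. The error is rapid in $N$, while the derivatives grow only polynomially.

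**Lemma 3.3** *There is a constant $C$ with the following property. If $J=B(x,\delta)$ is small and misses $P_N$, there is a family $\mathcal G$ of branches on $J$ such that $\rho=\rho_{\mathcal G}$ satisfies*

$$\int_{J'}|f-\rho|\le\zeta_N:=C\sum_{i\ge N}\xi_i^{\kappa/2},\qquad \sup_{J'}|\rho^{(j)}|\le\frac C\delta\Big(\frac N\delta\Big)^j\quad(0\le j\le s-1).$$

**Proof.** Let $k>N$. For a branch $g$ of order $k$ on $J$, write $g_i=T^{k-i}\circ g$, which is a branch of order $i$. Let $\mathcal G$ be the family of those $g$ for which

$$\operatorname{dist}(g_iJ,Z)\ge\sqrt{\xi_i}\qquad(N<i\le k).$$

*Approximation.* Let $E$ be the set of points $y$ such that $\operatorname{dist}(T^{k-i}y,Z\cup V)\le\xi_i+\sqrt{\xi_i}$ for some $N\le i\le k$. By invariance, $\mu(E)\le C\sum_{i\ge N}\xi_i^{\kappa/2}$.

Take $y\in T^{-k}J'\setminus E$. Since $J$ misses $P_N$, the point $T^{k-N}y$ lies in the image of a branch of order $N$. Suppose that $T^{k-i}y$ lies in the image of a branch of order $i$, with $N\le i\le k$. By (2), this image is at distance at least $\sqrt{\xi_i}$ from $Z\cup V$. In particular it misses $V$, so if $i<k$ it can be pulled back once more along the orbit of $y$. By induction, $y\in gJ'$ for some $g\in\mathcal G$. Hence

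$$\int_{J'}(f-F_{\mathcal G})=\mu(J')-\sum_{g\in\mathcal G}\mu(gJ')\le\mu(E).$$

Choosing $k$ so large that $\eta_k\le\xi_N^{\kappa/2}$ gives the first inequality.

*Derivatives.* Fix $g\in\mathcal G$ and put

$$w_i=\sup_{y\in J'}\frac{|g_i'(y)|}{\operatorname{dist}(g_i(y),Z)},\qquad1\le i\le k .$$

For $y\in J'$, condition (H2) shows that $g_iJ$ contains the interval of radius $\omega\delta|g_i'(y)|/D$ centred at $g_i(y)$. Since $g_iJ$ misses $Z$, we get $w_i\le C/\delta$ for all $i$. Since $|g_iJ|\le\xi_i$, we also get $w_i\le C\sqrt{\xi_i}/\delta$ for $i>N$. Thus $\sum_iw_i\le M:=CN/\delta$, with $C$ independent of $k$ and $g$.

We claim that on $J'$,

$$|g_m^{(j+1)}|\le C_jM^j|g_m'|\qquad(1\le m\le k,\ 0\le j\le s-1). \tag{3}$$

This is clear for $j=0$. Assume it for all orders smaller than $j$. With $\Theta=\log|T'|$, we have

$$\log|g_m'|=-\sum_{i=1}^m\Theta\circ g_i .$$

The $j$-th derivative of $\Theta\circ g_i$ is a sum of a bounded number of terms $\Theta^{(l)}(g_i)\,g_i^{(j_1)}\cdots g_i^{(j_l)}$, with $l\ge1$ and $j_1+\dots+j_l=j$. By (H1) and the induction hypothesis, each term is at most

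$$Cw_i^lM^{j-l}\le Cw_iM^{j-1}.$$

Summing over $i$ gives $|(\log|g_m'|)^{(j)}|\le CM^j$, and the same argument applies to the lower orders. Differentiating $\exp(\log|g_m'|)$ now proves (3).

It follows that $|\rho^{(j)}|\le C_jM^j\rho$. Since $\rho\le D/|J'|$, the proof is complete. ■

Now fix a point $x$ which is regular with exponent $\tau$. Choose $c>0$ so that, with $\delta_N=cN^{-\tau}$, the interval $B(x,\delta_N)$ is small and misses $P_N$ for every $N\ge1$. Put $J_N=B(x,\omega\delta_N)$, and let $\rho_N$ be the function on $J_N$ given by Lemma 3.3. From here on, constants may depend on $x$.

**Theorem 3.1** *Let $T\in\mathcal D_s$ and let $x$ be regular. There is a polynomial $Q$ of degree at most $s-2$ such that, for every $\varepsilon>0$,*

$$\frac1h\int_{x-h}^{x+h}|f(y)-Q(y)|\,dy=O(h^{s-1-\varepsilon})\qquad(h\to0). \tag{4}$$

*Moreover,*

$$\sup_N\,\sup_{J_N}\rho_N<\infty,\qquad|\rho_N^{(j)}(x)-Q^{(j)}(x)|\le\zeta_N'\quad(0\le j\le s-2), \tag{5}$$

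*where $(\zeta_N')$ is rapid. If $(\beta_k)$ decreases exponentially, so do $(\zeta_N)$ and $(\zeta'_N)$.*

**Proof.** Put $b=(\tau+1)s$ and $u=\rho_{N+1}-\rho_N$ on $J_{N+1}$. By Lemma 3.3,

$$\|u\|_1\le2\zeta_N,\qquad\|u^{(s-1)}\|_\infty\le CN^b .$$

For $0<t\le|J_{N+1}|$ and $j\le s-2$, we have the interpolation inequality

$$\|u^{(j)}\|_\infty\le C\big(t^{-j-1}\|u\|_1+t^{s-1-j}\|u^{(s-1)}\|_\infty\big).$$

It follows from Taylor's formula on subintervals of length $t$ and from the equivalence of norms on polynomials of degree at most $s-2$. Taking $t=|J_{N+1}|(\zeta_N/\zeta_1)^{1/s}$ gives

$$\|u^{(j)}\|_\infty\le CN^b\zeta_N^{1/s}.$$

This bound is rapid, hence summable. So each $\rho_N^{(j)}(x)$, $j\le s-2$, converges, and we define $Q$ by taking these limits as its derivatives at $x$. Since the $J_N$ decrease, (5) holds with $\zeta_N'=C\sum_{i\ge N}i^b\zeta_i^{1/s}$.

Let $0<\nu<1/\tau$ and $N=\lceil h^{-\nu}\rceil$. For small $h$ we have $B(x,h)\subset J_N$. Compare $f$ with $\rho_N$, then $\rho_N$ with its Taylor polynomial at $x$, and finally that polynomial with $Q$. The left side of (4) is at most

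$$C\big(h^{-1}\zeta_N+N^bh^{s-1}+\zeta_N'\big)=O(h^{s-1-b\nu}).$$

Since $\nu$ can be arbitrarily small, (4) follows. ■

Relation (4) determines $Q$. At a regular point we write

$$f^{(j)}(x):=Q^{(j)}(x),\qquad0\le j\le s-2 .$$

In particular, $x$ is a Lebesgue point of $f$, and $f(x)=\lim_{h\to0}\mu(B(x,h))/(2h)\ge f_{\min}$. These numbers are the usual derivatives whenever $f$ is smooth near $x$.

We end the section with a bound on short returns near $x$.

**Corollary 3.1** *Fix $A>0$. Put $B_h=[x-Ah,x+Ah]$ and $q=q(h)=\lceil h^{-1/(2\tau+2)}\rceil$. There are finite numbers $R_L$, tending to zero as $L\to\infty$, such that for every $L\ge0$,*

$$\limsup_{h\to0}\frac1h\sum_{L<k\le q}\mu(B_h\cap T^{-k}B_h)\le R_L .$$

**Proof.** For small $h$ we have $B_h\subset J_q$. By (5) and Lemma 3.3, every Borel set $E\subset B_h$ satisfies $\mu(E)\le C|E|+\zeta_q$.

Let $1\le k\le q$. The set $T^{-k}B_h$ is the union of the intervals $gB_h$, where $g$ runs over the branches of order $k$ on $B(x,\delta_k)$. By (H2), $|gB_h|\le Chk^\tau|gJ_k|$. The intervals $gJ_k$ are disjoint and have length at most $\xi_k$. Those which meet $B_h$ therefore have total length at most $2Ah+2\xi_k$. Hence

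$$\mu(B_h\cap T^{-k}B_h)\le Chk^\tau(h+\xi_k)+\zeta_q .$$

Since $q^{\tau+1}h\to0$ and $q\zeta_q/h\to0$, the claim holds with $R_L=C\sum_{k>L}k^\tau\xi_k$. ■

## 4 Invariant density estimation

Let $X_0$ have law $\mu$ and $X_t=T^tX_0$. Let the kernel $K$ have bounded variation, compact support and integral one. We say that $K$ has *order* $\ell\ge1$ if $\int u^jK(u)\,du=0$ for $1\le j<\ell$. For a regular point $x$ and $\ell\le s-2$, put

$$b_\ell(x)=\frac{(-1)^\ell f^{(\ell)}(x)}{\ell!}\int u^\ell K(u)\,du .$$

If $x$ is not periodic, put $\sigma^2(x)=\int K^2$. If $x$ has least period $k_0$ and multiplier $\Lambda=(T^{k_0})'(x)$, put

$$\sigma^2(x)=\int K^2+2\sum_{j\ge1}\int K(u)K(\Lambda^ju)\,du .$$

The proof below shows that $\Lambda$ exists and that $|\Lambda|>1$.

**Theorem 4.1** *Let $T\in\mathcal D_s$ and let $x$ be regular, which excludes only a set of Hausdorff dimension zero. Suppose that $h_n\to0$ and $nh_n\to\infty$. Then:*

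*(i) if $K$ has order $\ell\le s-2$, then $\mathbb Ef_n(x)-f(x)=b_\ell(x)h_n^\ell+o(h_n^\ell)$;*

*(ii) $nh_n\operatorname{Var}f_n(x)\to f(x)\sigma^2(x)$;*

*(iii) $\sqrt{nh_n}\,\big(f_n(x)-\mathbb Ef_n(x)\big)$ converges in law to $\mathcal N\big(0,f(x)\sigma^2(x)\big)$.*

*In particular, for a kernel of order $\ell\le s-2$ and $h_n=c\,n^{-1/(2\ell+1)}$ with $c>0$,*

$$n^{2\ell/(2\ell+1)}\,\mathbb E\big[(f_n(x)-f(x))^2\big]\longrightarrow c^{2\ell}b_\ell(x)^2+\frac{f(x)\sigma^2(x)}{c}.$$

**Proof.** Write $h=h_n$. Since $\mathbb Ef_n(x)=\int K(u)f(x-hu)\,du$, assertion (i) follows from (4).

Put $\varphi_h(y)=K((x-y)/h)$. We shall use only three properties of these functions:

- their $BV$ norms are bounded;
- they vanish outside $B_h=[x-Ah,x+Ah]$, for a fixed $A$;
- $\varphi_h(x-hu_h)\to K(u)$ whenever $u_h$ tends to a continuity point $u$ of $K$.

Set $Y_t=\varphi_h(X_t)-\mathbb E\varphi_h(X_0)$ and $\gamma_k=\mathbb E[Y_0Y_k]$, and let $q$ be as in Corollary 3.1. Since $\mu(B_h)=O(h)$, we have $|Y_t|\le C\mathbf 1_{B_h}(X_t)+Ch$. In particular $|Y_t|\le C$ and $\mathbb E|Y_t|\le Ch$. Corollary 3.1, the relation $qh\to0$ and inequality (1) give

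$$\limsup_{h\to0}\frac1h\sum_{L<k\le q}\mathbb E|Y_0Y_k|\le CR_L,\qquad\sum_{k>q}|\gamma_k|\le C\sum_{k\ge q}\beta_k=o(h). \tag{6}$$

*Proof of (ii).* We first find the limit of $\gamma_k/h$ for fixed $k$. Note that $(\mathbb E\varphi_h(X_0))^2=O(h^2)$.

If $T^kx\ne x$, none of the finitely many branches of order $k$ on $B(x,\delta_k)$ fixes $x$. So $B_h\cap T^{-k}B_h$ is empty for small $h$, and $\gamma_k/h\to0$.

If $T^kx=x$ with $k\ge1$, one of these branches, say $g$, fixes $x$. Then $T^k$ is a $C^1$ diffeomorphism near $x$. By (H2) and (2), its derivative $\Lambda_k$ at $x$ satisfies

$$|\Lambda_k|^{-1}=|g'(x)|\le Ck^\tau\xi_k .$$

Letting $k$ run through the multiples of $k_0$ shows that $|\Lambda|>1$. By (4), $f(x-h\,\cdot)\to f(x)$ in $L^1[-A,A]$. Substituting $y=x-hu$ and using dominated convergence, we get

$$\frac{\gamma_k}h\longrightarrow f(x)\int K(u)K(\Lambda_ku)\,du .$$

This also holds for $k=0$, with $\Lambda_0=1$. The integral is $O(1/|\Lambda_k|)$, so these limits are summable in $k$. Since

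$$nh\operatorname{Var}f_n(x)=\frac1h\Big(\gamma_0+2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\gamma_k\Big),$$

assertion (ii) follows from (6), by letting first $n$ and then $L$ tend to infinity.

*Proof of (iii).* Fix $z\in\mathbb R\setminus\{0\}$ and put

$$\theta=\frac z{\sqrt{nh}},\qquad v=f(x)\sigma^2(x),\qquad\chi_m=\mathbb E\exp\Big(i\theta\sum_{t=0}^{m-1}Y_t\Big).$$

We have $\theta\to0$ and $q=o(n)$, and we must show that $\chi_n\to e^{-z^2v/2}$. For all $m,m'$,

$$|\chi_m-\chi_{m'}|\le C|\theta|\,|m-m'|\,h. \tag{7}$$

Fix $L$. The estimates below are uniform in $q\le m<n$. For $1\le j\le m+1$, let $\Phi_j=\exp(i\theta\sum_{t=j}^mY_t)$. This is a function of $X_j$ of modulus one, with mean $\chi_{m+1-j}$. By Taylor's formula,

$$\chi_{m+1}-\chi_m=\mathbb E\big[(e^{i\theta Y_0}-1)\Phi_1\big]=i\theta\,\mathbb E[Y_0\Phi_1]-\frac{\theta^2}2\mathbb E[Y_0^2\Phi_1]+O(|\theta|^3h).$$

As $\mathbb EY_0=0$, telescoping gives

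$$\mathbb E[Y_0\Phi_1]=\sum_{k=1}^m\mathbb E\big[Y_0(e^{i\theta Y_k}-1)\Phi_{k+1}\big].$$

We split this sum into three ranges.

- For $k>q$, the factor $(e^{i\theta Y_k}-1)\Phi_{k+1}$ is a function of $X_k$ bounded by $C|\theta|$. By (1), these terms add up to $o(|\theta|h)$.
- By (6), the terms with $L<k\le q$ add up, in modulus, to at most $|\theta|h(CR_L+o(1))$.
- For $k\le L$, the term equals $i\theta\,\mathbb E[Y_0Y_k\Phi_{k+1}]+O(\theta^2h)$.

We now claim that for $0\le k\le L$,

$$\mathbb E[Y_0Y_k\Phi_{k+1}]=\gamma_k\chi_m+o(h).$$

Indeed, replacing $\Phi_{k+1}$ by $\Phi_{q+1}$ costs at most $C|\theta|\sum_{j=1}^q\mathbb E|Y_0Y_j|$, which is $O(|\theta|h)$ by (6). Since $T^k$ has finitely many monotone pieces, $Y_0Y_k$ is a function of $X_0$ whose $BV$ norm is bounded independently of $h$. Hence (1) gives

$$\mathbb E[Y_0Y_k\Phi_{q+1}]=\gamma_k\chi_{m-q}+O(\beta_q).$$

Finally, $\beta_q=o(h)$, $\gamma_k=O(h)$, and $\chi_{m-q}=\chi_m+o(1)$ by (7). This proves the claim.

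Collecting the terms, we obtain

$$\Big|\chi_{m+1}-\chi_m+\frac{\theta^2}2\Big(\gamma_0+2\sum_{k=1}^L\gamma_k\Big)\chi_m\Big|\le\theta^2h\,\big(CR_L+o(1)\big),$$

with $C$ independent of $L$. Recall that $\theta^2h=z^2/n$. Letting $n$ and then $L$ tend to infinity gives

$$\max_{q\le m<n}\Big|\chi_{m+1}-\Big(1-\frac{z^2v}{2n}\Big)\chi_m\Big|=o(1/n).$$

By (7), $\chi_q\to1$. Iterating from $m=q$ to $m=n-1$ yields $\chi_n\to e^{-z^2v/2}$. ■

For the kernel $K=\mathbf 1_{[-1/2,1/2]}$ used in [13], with $s\ge4$ and $h_n=cn^{-1/5}$, the theorem reads

$$n^{4/5}\,\mathbb E\big[(f_n(x)-f(x))^2\big]\longrightarrow\frac{c^4f''(x)^2}{576}+\frac{f(x)}c\times\begin{cases}1&\text{if $x$ is not periodic,}\\[4pt] \dfrac{|\Lambda|+1}{|\Lambda|-1}&\text{if $x$ is periodic.}\end{cases}$$

The conjugated maps of [13] are covered as well. Let $\tilde T=\phi^{-1}\circ T\circ\phi$, where $\phi$ is an increasing homeomorphism with $\phi'(\tilde x)>0$ and $x=\phi(\tilde x)$ is regular. The estimator for $\tilde T$ at $\tilde x$ is built from the functions $\varphi_h(y)=K((\tilde x-\phi^{-1}y)/h)$. They have the three properties used in the proof, with $K(\cdot/\phi'(\tilde x))$ in place of $K$. So (ii) and (iii) hold for $\tilde T$, with limiting variance $f(x)\phi'(\tilde x)\sigma^2(x)$. When $T$ is $r$-adic, this gives the exact variance and the limit law at every interior point, where [13] gives an upper bound on the variance.

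We turn to the logistic family. Let $e_0,e_1,\dots$ be the orthonormal Legendre polynomials on $[-1,1]$, and consider the classical kernels [24, Section 1.2.2]

$$K_m(u)=\sum_{j=0}^me_j(0)e_j(u)\,\mathbf 1_{[-1,1]}(u).$$

They satisfy $\int K_m\pi=\pi(0)$ for every polynomial $\pi$ of degree at most $m$. Since $|e_j(0)|\le1$ and $|e_j|\le\sqrt{j+1/2}$ on $[-1,1]$, we have for $m\ge1$

$$\int K_m^2\le m+1,\qquad\|K_m\|_{BV}\le Cm^3. \tag{8}$$

**Theorem 4.2** *Let $T_a$ be a Collet–Eckmann logistic map, with invariant density $f$ and support $\Omega$. Let $x\in\Omega$ satisfy*

$$\inf_{k\ge1}k^\tau|x-c_k|>0 \tag{9}$$

*for some $\tau>1$. Then:*

*(i) the conclusions of Theorem 4.1 hold at $x$, for kernels of every order;*

*(ii) if $\alpha>\tau$, the estimator with kernel $K_{\lceil\log n\rceil}$ and bandwidth $h_n=(\log n)^{-\alpha}$ satisfies*

$$\mathbb E\big[(f_n(x)-f(x))^2\big]=O\Big(\frac{(\log n)^{1+\alpha}\log\log n}{n}\Big).$$

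*Thus, for almost every $a$ such that $T_a$ has an invariant density, (i) holds on $\Omega$ outside a set of Hausdorff dimension zero. For the same parameters and any $\varepsilon>0$, the choice $\alpha=1+\varepsilon/2$ gives the rate $(\log n)^{2+\varepsilon}/n$ at almost every point of $\Omega$.*

**Proof.** We use the cycle $I_0,\dots,I_{d-1}$ of Section 2. By (9), $x$ is interior to some $I_j$, and it is regular with exponent $\tau$ for $S=T_a^d|_{I_j}$. The invariant density of $S$ is $\tilde f=d\cdot f$ on $I_j$.

Condition on the interval of the cycle that contains $X_0$. The observations falling in $I_j$ then form a stationary orbit of $S$ of nonrandom length $n'$, with $|n'-n/d|\le1$. For small $h_n$,

$$f_n(x)=\frac{n'}n\,\tilde f_{n'}(x), \tag{10}$$

where $\tilde f_{n'}$ is the estimator built from this orbit with the same kernel and bandwidth.

Apply Theorems 3.1 and 4.1 to $S$. The bias expansion follows from (4) as before. The conditional variance of $f_n(x)$, multiplied by $nh_n$, tends to $\tilde f(x)\sigma^2(x)/d=f(x)\sigma^2(x)$, and the conditional central limit theorem holds with this variance. The conditional means differ from $\mathbb Ef_n(x)$ by $O(1/n)$. A periodic point interior to $I_j$ has the same multiplier for $T_a$ and for $S$. This proves (i).

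By (10), it is enough to prove (ii) for $S$ and a sample whose size is of order $n$. In the rest of the proof, $f$, $\mu$ and the objects of Section 3 refer to $S$. By Proposition 2.1 and Theorem 3.1, the sequences $\beta_k$, $\zeta_N$ and $\zeta_N'$ decrease exponentially. Put $m=\lceil\log n\rceil$, $h=h_n$ and $N=\lceil C_1\log n\rceil$, where $C_1$ is so large that $\zeta_N+\zeta_N'\le1/n$ for large $n$. Since $\alpha>\tau$, we have $h/\delta_N\to0$.

*Bias.* Every branch $g$ on $B(x,\delta_N)$ is a composition of the maps

$$z\mapsto\tfrac12\pm\tfrac12\sqrt{1-4z/a},$$

each applied to a subinterval of $(-\infty,a/4)$. These maps are holomorphic and injective on $\mathbb C\setminus[a/4,\infty)$, and they send non-real points to non-real points. So $g$ extends univalently to the disc $|z-x|<\delta_N$. The complex Koebe theorem gives $|g'(z)|\le12|g'(x)|$ for $|z-x|\le\delta_N/2$.

The function $\rho_N$ is a nonnegative combination of the functions $|g'|=\pm g'$. It therefore extends holomorphically to this smaller disc, where it is bounded by $12\rho_N(x)\le C$. By Cauchy's estimates, on $[x-h,x+h]$ it differs from its Taylor polynomial of degree $m$ at $x$ by at most $C(2h/\delta_N)^m$. This is at most $C/n$ for large $n$. The reproducing property of $K_m$, together with (5) and (8), gives

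$$|\mathbb Ef_n(x)-f(x)|\le Cm^3\Big(\frac{\zeta_N}h+\frac1n\Big)+\zeta_N'=O\Big(\frac{m^{3+\alpha}}n\Big).$$

The squared bias is thus $o(1/n)$.

*Variance.* Let $\gamma_k$ denote the covariances of the sequence $K_m((x-X_t)/h)$. By (5) and (8),

$$|\gamma_k|\le\gamma_0\le Ch(m+1)+Cm^6\zeta_N\le Chm .$$

By (1) and (8), we also have $|\gamma_k|\le Cm^6\beta_k$. Use the first bound for $k\le C_2\log m$ and the second one for larger $k$. Since $h$ is of order $m^{-\alpha}$, a large enough $C_2$ gives $\sum_k|\gamma_k|\le Chm\log m$. Hence

$$\operatorname{Var}f_n(x)\le\frac{Cm\log m}{nh},$$

which proves (ii).

The last assertions follow from [1] and from the proof of Lemma 2.1, applied to the sequence $(c_k)$. ■

Some points must be excluded in Theorem 4.2, and for typical parameters there are uncountably many of them.

**Proposition 4.1** *Let $T_a$ be Collet–Eckmann, with $(c_k)$ dense in $\Omega$. This is the case for almost every $a$ such that $T_a$ has an invariant density. Then $f\notin L^2(J)$ for every open interval $J$ meeting $\Omega$. Moreover, for $K=\mathbf 1_{[-1/2,1/2]}$ and any bandwidths $h_n\to0$, the set $\{x\in\Omega:\sup_n\mathbb Ef_n(x)=\infty\}$ is a dense $G_\delta$ in $\Omega$.*

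**Proof.** The almost sure validity of the hypotheses follows from [1, 2]. Since $1/2$ is a critical point of $T_a^k$, this map sends $B(1/2,r)$ into $B(c_k,C_kr^2)$. By invariance and Lemma 3.2, there are constants $C_k'>0$ such that

$$\mu(B(c_k,t))\ge C_k'\sqrt t$$

for small $t$. By the Cauchy–Schwarz inequality, $\int_{B(c_k,t)}f^2\ge C_k'^2/2$ for all small $t$. So $f$ is not square integrable near any $c_k$.

The same lower bound shows that $\mathbb Ef_n(c_k)\to\infty$. Each function $x\mapsto\mathbb Ef_n(x)$ is continuous. The set where their supremum is infinite is therefore a $G_\delta$, and it contains all the $c_k$. ■

These results can also be read in deterministic terms. The estimate is a function $f_n(x_0,x)$ of the initial state $x_0$, and the mean quadratic error is

$$\int(f_n(x_0,x)-f(x))^2\,d\mu(x_0).$$

By Lemma 3.2, Lebesgue measure on the support of $\mu$ is at most a constant multiple of $\mu$. The upper bounds on this error given by Theorems 4.1 and 4.2 therefore remain valid when $x_0$ is drawn from any bounded density on the support.

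Finally, let $x$ be a regular non-periodic point, and let $K$ have order $\ell\le s-2$. If $nh_n\to\infty$ and $nh_n^{2\ell+1}\to0$, Theorem 4.1 gives

$$\sqrt{\frac{nh_n}{|f_n(x)|\int K^2}}\;\big(f_n(x)-f(x)\big)\longrightarrow\mathcal N(0,1)\quad\text{in law}.$$

At such points, the usual confidence intervals for independent data are asymptotically exact for a single chaotic orbit, even if the density is unbounded in every neighbourhood of $x$.
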